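\documentclass[twocolumn]{autart}
\usepackage{amsmath,amsfonts,amssymb,enumerate}

\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}

\DeclareMathOperator{\sign}{sgn}
\DeclareMathOperator{\rint}{rint}
\DeclareMathOperator{\cof}{cof}
\DeclareMathOperator{\col}{col}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\res}{res}
\newcommand{\R}{\mathbb{R}}
\newcommand{\eps}{\varepsilon}

\newenvironment{proof}{Proof.}{\hfill $\square$}
\begin{document}

\begin{frontmatter}

\title{Distributed Nash equilibrium seeking for non-monotone aggregative games with coupled constraints}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
This paper removes the monotonicity assumption from distributed generalized Nash equilibrium seeking for aggregative games with coupled constraints. We design an algorithm in which the players trace a piecewise linear homotopy by min-consensus over a time-varying directed network, with message and memory sizes independent of the number $N$ of players. With probability one, the strategy profile converges to the set of variational equilibria, even for non-smooth costs and without a constraint qualification. For Lipschitz games with a constraint qualification, we prove exponential convergence under a generic regularity condition, and we bound the expected number of steps to a given accuracy. This bound is linear in $N$ when each player has a Lipschitz response to a fixed aggregate and multiplier, however strong the interaction is.
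\end{abstract}

\end{frontmatter}

\section{Introduction}
Many competitive systems, such as electricity markets and congested networks, are modeled by games in which each cost depends on an aggregate of all decisions and the players share limited resources. Without a coordinator, a generalized Nash equilibrium (GNE) of such a game has to be found through local communication.

Distributed algorithms for aggregative games without coupled constraints were given in \cite{KNS}. Liang, Yi and Hong \cite{LYH} treated nonlinear aggregation together with linear coupled constraints. Their main theorem proves asymptotic convergence to the variational GNE for twice continuously differentiable costs, a strictly monotone pseudo-gradient, a constraint qualification, and an undirected graph that is connected at all times.

Later work improved this result in several ways. Jointly connected graphs were handled for cocoercive games in \cite{BNG}. Strong monotonicity yields constant step sizes and linear rates \cite{GP,Car}, exponential convergence over switching balanced digraphs when there are no coupled constraints \cite{LH}, and prescribed-time convergence \cite{Mud}. Merely monotone games were studied in \cite{LSC,TN}, and with nonlinear coupled constraints in \cite{TH}. All these results require monotonicity, although the existence of an equilibrium does not.

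Much less is known for non-monotone games. Distributed heuristics for games over simplices were proposed in \cite{TE}, and approximate equilibria of large aggregative games were computed in \cite{KM,CKRW,LOW}. General problems can be solved by centralized path following, from the simplicial methods of \cite{Scarf,Eaves,ES} to the recent work \cite{Sun}. These methods operate on the whole strategy profile.

The aim of this paper is to obtain the convergence conclusion of \cite{LYH} under the hypotheses that are normally used to prove existence. The contributions are the following.
\begin{itemize}
\item We prove almost sure convergence to the set of variational GNEs with no monotonicity, potential or Minty condition (Theorem \ref{thm:main}). The costs may be non-smooth, and the graphs may be directed, unbalanced and only jointly connected. No gain has to be tuned. Each message has at most $2(m+l)+2$ entries, where $m$ is the dimension of the aggregate and $l$ is the number of coupled constraints.
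\item We prove exponential convergence to a single equilibrium under a regularity condition, which holds for almost every constant perturbation of the data of a Lipschitz game (Theorem \ref{thm:exp}).
\item We bound the expected number of steps for all Lipschitz games with a constraint qualification (Theorem \ref{thm:steps}). If the players have Lipschitz responses to a fixed aggregate and multiplier, accuracy $\delta$ takes $O(N\delta^{-(m+l)})$ steps. With finitely many solutions and an error bound, it takes $O(N\log(1/\delta))$ steps.
\end{itemize}

Several ingredients are classical. Homotopies on refining triangulations are due to Eaves and Saigal \cite{Eaves,ES}; see \cite{EScarf} for their orientation, \cite{Saigal} for their local rate in the smooth case, and \cite{Todd80} for the use of separability. We also use normal maps \cite{Rob}, random homotopy parameters \cite{CMY}, and the idea of counting facet crossings in expectation \cite{Smale}. Pivoting over a network appears in \cite{BNBA} for linear programs. The new part of our design is that each player triangulates only its own variables and the shared ones, on a privately shifted grid. Exactly one player then pivots at each step, and the others need only a small rank-one matrix and a sign from it.

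{\em Notations}: $\|\cdot\|$ and $\|\cdot\|_\infty$ are the Euclidean and maximum norms, $\col(\cdot)$ stacks vectors, and $I_q$ is the $q\times q$ identity matrix. $\mathcal{J}\Psi$ is the Jacobian matrix of a map $\Psi$. We write $\rint$ for the relative interior, $\dist$ for the distance to a set, and $\#$ for cardinality.

\section{Preliminaries}
This section collects the facts that we need from convex analysis, piecewise linear interpolation and measure theory.

Let $U$ be closed and convex, with projection $P_U$ and normal cone $\mathcal{N}_U$. The map $P_U$ is nonexpansive, $u-P_U(u)\in\mathcal{N}_U(P_U(u))$ for all $u$, and $\mathcal{N}_U$ has a closed graph.

A set-valued map $G$ is a {\em Kakutani map} if it is upper semicontinuous with nonempty, compact and convex values. Such a map is bounded on compact sets. Since every $\delta$-neighborhood of $G(\xi)$ is convex, it has the following property.
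\begin{enumerate}
\item[(U)] If $g^j$ is a convex combination of values of $G$ at points within distance $\delta_j\to0$ of $\xi$, then every limit point of $g^j$ lies in $G(\xi)$.
\end{enumerate}

The hyperplanes $\xi_a\in\mathbb{Z}$ and $\xi_a-\xi_b\in\mathbb{Z}$, $a\ne b$, cut $\R^q$ into simplices, which form the {\em Kuhn triangulation} \cite{Todd76}. The vertices of each simplex can be ordered so that consecutive ones differ by a unit coordinate vector, each coordinate being used once. Hence each partial derivative of a linear interpolant is a difference quotient along an edge. Halving the mesh refines the triangulation, and its trace on a hyperplane $\xi_a\in\mathbb{Z}$ is again a Kuhn triangulation.

For $Y\in\R^{q\times(q+1)}$, define $\cof Y\in\R^{q+1}$ by
\begin{equation*}
\xi^\top\cof Y=\det\begin{bmatrix}Y\\ \xi^\top\end{bmatrix},\quad\forall\,\xi\in\R^{q+1}.
\end{equation*}
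Then $Y\cof Y=0$, and $\cof Y\ne0$ if and only if $Y$ has rank $q$. Row operations show that
\begin{equation}\label{eq:cof}
\nu^\top\cof(Y+a\nu^\top)=\nu^\top\cof Y
\end{equation}
for all $a\in\R^q$ and $\nu\in\R^{q+1}$.

The next lemma consists of Rademacher's theorem and the area formula.

\begin{lemma}\label{lem:area}
{\em \cite[Sections 3.1 and 3.3]{EG}}
A locally Lipschitz map $\Psi:\R^q\to\R^q$ is differentiable almost everywhere, and for every measurable set $U$,
\begin{equation*}
\int_{\R^q}\#\big(U\cap\Psi^{-1}(c)\big)\,dc=\int_U|\det\mathcal{J}\Psi(\xi)|\,d\xi.
\end{equation*}
In particular, $\Psi(U)$ is a null set if the right-hand side is zero.
\end{lemma}

Communication takes place in {\em rounds} at integer times $t$, over directed graphs $\mathcal{G}(t)$. In {\em min-consensus}, each node repeatedly replaces its number by the minimum of that number and those it receives. In {\em flooding}, every node that holds a given message relays it.

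\section{Problem Formulation}
Player $i\in\mathcal{V}=\{1,\dots,N\}$ chooses $x_i\in\Omega_i\subset\R^{n_i}$ and has the cost $J_i(x_i,x_{-i})=\vartheta_i(x_i,\sigma(x))$, where
\begin{equation*}
\sigma(x)=\frac1N\sum_{i=1}^N\varphi_i(x_i)\in\R^m.
\end{equation*}
Let $\Omega=\prod_i\Omega_i$, $A=[A_1,\dots,A_N]$ and $b=\sum_ib_i\in\R^l$. The feasible set is $\mathcal{K}=\{x\in\Omega\,|\,Ax=b\}$.

Player $i$ knows $N$, $\Omega_i$, $\varphi_i$, $A_i$, $b_i$, and a map $G_i(x_i,\eta)$ that gives its marginal cost when the aggregate is $\eta$. For smooth data, as in \cite{LYH},
\begin{equation*}
G_i(x_i,\eta)=\nabla_{x_i}\vartheta_i(x_i,\eta)+\tfrac1N\mathcal{J}\varphi_i(x_i)^\top\nabla_\eta\vartheta_i(x_i,\eta).
\end{equation*}
For non-smooth convex costs, $G_i$ is set-valued, and $G_i(x_i,\sigma(x))$ consists of subgradients of $J_i(\cdot,x_{-i})$ at $x_i$. Put $F_i(x)=G_i(x_i,\sigma(x))$ and $F=\prod_iF_i$.

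\begin{definition}
A profile $x\in\mathcal{K}$ is a {\em variational GNE} if some $g\in F(x)$ satisfies $g^\top(x'-x)\ge0$ for all $x'\in\mathcal{K}$. The set of these profiles is denoted by $X^*$.
\end{definition}

If each $J_i$ is convex in $x_i$, taking $x'=(x_i',x_{-i})$ shows that no player gains from a feasible deviation, so $x$ is a GNE. Without this convexity, $X^*$ consists of first-order equilibria. The set of primal-dual solutions is
\begin{equation*}
Z^*=\{(x,\lambda)\,|\,x\in\mathcal{K},\ 0\in F(x)+A^\top\lambda+\mathcal{N}_\Omega(x)\}.
\end{equation*}

\begin{assumption}\label{as:game}
~
\begin{itemize}
\item {\em Feasibility:} each $\Omega_i$ is compact and convex, and $\mathcal{K}\neq\emptyset$.
\item {\em Continuity:} each $\varphi_i$ is continuous, and each $G_i$ is a Kakutani map on $\Omega_i\times\R^m$.
\end{itemize}
\end{assumption}

\begin{assumption}\label{as:graph}
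The players know an integer $T\ge1$ such that flooding from any node, started at any round, reaches all nodes within $T$ rounds.
\end{assumption}

Min-consensus then also ends within $T$ rounds. For the graphs of \cite{LYH} one can take $T=N-1$. If the union of every $B$ consecutive graphs is strongly connected, one can take $T=(N-1)B$.

{\bf Problem 1:} Under Assumptions \ref{as:game} and \ref{as:graph}, steer $x(t)$ to $X^*$, using messages and local memories whose dimensions do not depend on $N$.

Two further conditions are used only where stated.
\begin{enumerate}
\item[(Q)] For some $r>0$, the set $\frac1N(A\Omega-b)$ contains every vector of norm at most $r$ in its linear span.
\item[(L)] Each $\varphi_i$ is Lipschitz, and each $G_i$ is single-valued and Lipschitz on bounded sets.
\end{enumerate}

We add two comments on the formulation.
\begin{itemize}
\item The constraint qualification of \cite{LYH} is $0\in\rint(\Omega-\mathcal{X})$ with $\mathcal{X}=\{x\,|\,Ax=b\}$. It implies (Q), because $A(\Omega-\mathcal{X})=A\Omega-b$ and linear maps commute with $\rint$ on convex sets \cite[Theorem 6.6]{Roc}.
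\item Constraints $\sum_i\psi_i(x_i)\le0$ with continuous convex $\psi_i$ are included. Give player $i$ a cost-free variable $\zeta_i$ with $\psi_i(x_i)\le\zeta_i\le\bar\zeta$ componentwise, where $\bar\zeta\ge2\max_k\max_{\Omega_k}\|\psi_k\|_\infty$, and impose $\sum_i\zeta_i=0$. Every feasible $x$ lifts through $\zeta_i=\psi_i(x_i)-\frac1N\sum_k\psi_k(x_k)$, and Assumption \ref{as:game} is preserved.
\end{itemize}

\section{Main Results}
We construct the algorithm, prove that it converges, and then estimate its speed.

\subsection{Distributed Algorithm}
Let $d=m+l$ and $y=(\eta,\lambda)\in\R^d$. Player $i$ has an internal variable $u_i\in\R^{p_i}$, and it derives a decision $\pi_i(z_i)\in\Omega_i$ from $z_i=(u_i,y)$ in one of two ways.
\begin{itemize}
\item A {\em standard} player has $p_i=n_i$ and $\pi_i(z_i)=P_{\Omega_i}(u_i)$. This choice is always available.
\item A {\em reduced} player has $p_i=0$ and $\pi_i(z_i)=R_i(y)$, where $R_i:\R^d\to\Omega_i$ is Lipschitz and
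\begin{equation}\label{eq:response}
0\in G_i(R_i(y),\eta)+A_i^\top\lambda+\mathcal{N}_{\Omega_i}(R_i(y)).
\end{equation}
\end{itemize}
A response $R_i$ exists, for instance, if $G_i$ is Lipschitz and is strongly monotone in $x_i$, uniformly in $\eta$. This does not restrict the strength of the interaction through $\eta$. Put $p=\sum_ip_i$ and $z=(u_1,\dots,u_N,y)\in\R^{p+d}$.

Fix a Borel selection $g_i$ of $G_i$, such as the element of least norm. Writing $\pi_i$ for $\pi_i(z_i)$, define
\begin{equation*}
E_i(z_i)=\begin{bmatrix}u_i-\pi_i+g_i(\pi_i,\eta)+A_i^\top\lambda\\ \eta-\varphi_i(\pi_i)\\ b_i-A_i\pi_i\end{bmatrix}\in\R^{p_i+d},
\end{equation*}
where the first block is absent for a reduced player. We {\em assemble} such local maps by stacking their first $p_i$ rows and appending the average over $i$ of their last $d$ rows. Let $E:\R^{p+d}\to\R^{p+d}$ be the assembly of the $E_i$. Every zero of $E$ gives a point of $Z^*$.

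{\em Random parameters.} Player $i$ draws
\begin{gather*}
o_i\in(0,1)^{p_i+d},\quad s_i\in(0,1),\\
\tau_i\in(1,2),\quad c_i\in(-1,1)^{p_i},
\end{gather*}
and all players share one vector $c_0\in(-1,1)^d$. All draws are uniform and independent. The player that draws and floods $c_0$ can be chosen beforehand by min-consensus on random numbers.

{\em Local models.} Let $h_k=2^{-k}$, $\chi_0=0$, and $\chi_k=1$ for $k\ge1$. Define
\begin{equation*}
\Gamma_i(z_i)=\begin{bmatrix}\tau_iu_i-c_i\\ y-c_0\end{bmatrix},\qquad L_i^k=\chi_kE_i+h_k\Gamma_i.
\end{equation*}
Let $\tilde L_i^k$ be the linear interpolant of $L_i^k$ on the Kuhn triangulation with vertex set $o_i+h_k\mathbb{Z}^{p_i+d}$.

We add a scalar variable $s$ and divide the $(z_i,s)$-space into {\em cells}. The first cell is the half-space $s\le s_i$. For each $k\ge0$, the $k$th {\em slab} $s_i+k\le s\le s_i+k+1$ is divided into the Kuhn simplices of the coordinates $((z_i-o_i)/h_{k+1},\,s-s_i)$.

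Define $H_i(z_i,s)=\Gamma_i(z_i)$ on the half-space. On a simplex of the $k$th slab, let $H_i$ be the affine map that equals $\tilde L_i^k$ at the lower vertices and $L_i^{k+1}$ at the upper vertices. The triangulations are nested, so the two definitions at $s=s_i+k$ both give $\tilde L_i^k$. Hence $H_i$ is continuous. Let $H(z,s)$ be the assembly of the $H_i$. The algorithm follows a path of zeros of $H$.

Put $w=(y,s)$. On a given cell, write the Jacobian matrix of $H_i$ with respect to $(u_i,w)$ as
\begin{equation*}
\begin{bmatrix}M_i&B_i\\ Q_i&D_i\end{bmatrix},\qquad M_i\in\R^{p_i\times p_i},
\end{equation*}
and set $S_i=D_i-Q_iM_i^{-1}B_i$ and $\omega_i=\sign\det M_i$. For a reduced player, $S_i=D_i$ and $\omega_i=1$.

{\em Iteration.} Player $i$ stores $u_i$, its current cell, and copies of $w$, of a matrix $S\in\R^{d\times(d+1)}$ and of a sign $\omega$. Initially the cell is the half-space, and
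\begin{equation*}
u_i=c_i/\tau_i,\quad w=(c_0,0),\quad S=[I_d,\,0],\quad\omega=1.
\end{equation*}
Each step takes $2T$ rounds and has three parts.
\begin{enumerate}[1)]
\item Every player computes $v=\omega\cof S$ and $v_i=-M_i^{-1}B_iv$. It finds the supremum $\theta_i\in[0,\infty]$ of those $\theta\ge0$ for which $(u_i+\theta v_i,\,w+\theta v)$ lies in its current cell.
\item The players obtain $\theta=\min_i\theta_i$ by min-consensus, and set $u_i\leftarrow u_i+\theta v_i$ and $w\leftarrow w+\theta v$.
\item The player with $\theta_i=\theta$ passes to the adjacent cell at the point reached. It floods $S_i^{\rm new}-S_i^{\rm old}$ and $\omega_i^{\rm new}\omega_i^{\rm old}$. All players add $\frac1N(S_i^{\rm new}-S_i^{\rm old})$ to $S$ and multiply $\omega$ by the received sign.
\end{enumerate}
The copies of $w$, $S$ and $\omega$ coincide at the start of each step. Let $(z^j,s^j)$ be the state after $j$ steps and $\hat x_i^j=\pi_i(z_i^j)$. From any $x_i(0)\in\Omega_i$, the strategies and the common multiplier evolve as
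\begin{equation}\label{eq:alg}
\dot x_i=\hat x_i^j-x_i,\quad\lambda(t)=\lambda^j,\quad 2Tj\le t<2T(j+1).
\end{equation}

\begin{rem}
Player $i$ stores $O((p_i+d)^2)$ numbers besides its own data and strategy. A change of cell requires at most $2(p_i+d+1)$ evaluations of $E_i$. By Lemma \ref{lem:path} below, the flooded matrix has rank at most one, so a message has at most $2d+2$ entries. Unlike the dynamics in \cite{LYH}, the algorithm uses synchronized rounds. We assume exact real arithmetic.
\end{rem}

\subsection{Convergence Analysis}
Assumptions \ref{as:game} and \ref{as:graph} hold from now on. The letter $C$ and the symbol $O(\cdot)$ denote constants that may change from line to line. They depend only on $p$, $d$, on $r$ when (Q) is assumed, and on bounds common to all players for $\Omega_i$, $A_i$, $b_i$, $\varphi_i$, $G_i$ (on bounded sets) and the assumed Lipschitz constants. They do not otherwise depend on $N$, and they do not depend on the random parameters.

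Let $s\ge0$ and $\eps=2^{-s}$. In the $k$th slab we have $k\le s\le k+2$, so $\eps\le h_k\le4\eps$. By construction, $H_i(z_i,s)$ is a convex combination $\sum_a\alpha_aL_i^{k_a}(\zeta_a)$ with $\|\zeta_a-z_i\|_\infty\le4\eps$. Therefore
\begin{multline}\label{eq:rep}
H_i(z_i,s)=\sum_a\alpha_a\chi_{k_a}E_i(\zeta_a)\\
+\rho_i(s)\Gamma_i(z_i)+O(\eps^2),
\end{multline}
where $\rho_i(s)=\sum_a\alpha_ah_{k_a}$. The function $\rho_i$ equals $1$ for $s\le s_i$ and interpolates linearly between the values $\rho_i(s_i+k)=h_k$. By convexity of $2^{-s}$, we have $\eps\le\rho_i\le4\eps$. Put $\beta_i=\sum_a\alpha_a\chi_{k_a}$. Then $\beta_i+\rho_i\ge1$, and $\beta_i=1$ when $s\ge2$. A bar denotes the average over $i$.

\begin{lemma}\label{lem:bound}
Every zero $(z,s)$ of $H$ with $s\ge0$ satisfies
\begin{equation*}
\|\eta\|\le C,\quad\|\lambda\|\le C/\eps,\quad\|u_i\|\le C(1+\|\lambda\|).
\end{equation*}
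\end{lemma}

\begin{proof}
Use \eqref{eq:rep} and the boundedness of $\pi_i$. The $\eta$-rows of $H=0$ give $(\bar\beta+\bar\rho)\eta=O(1)$. The $\lambda$-rows give $\bar\rho\lambda=O(1)$. Since $\eta$ is bounded, so are the values of $g_i$ that occur in \eqref{eq:rep}. The $u_i$-rows then give $(\beta_i+\tau_i\rho_i)u_i=O(1+\|\lambda\|)$.
\end{proof}

We regard the cells as cylinders in the $(z,s)$-space. Let $\mathcal{H}_i$ be the countable family of hyperplanes that carry a facet of a cell of player $i$. With $c=\col(c_1,\dots,c_N,c_0)$, we can write
\begin{equation}\label{eq:Psi}
H=H^0-\mathcal{R}(s)c,\qquad\Psi\triangleq\mathcal{R}(s)^{-1}H^0,
\end{equation}
where $\mathcal{R}=\mathrm{diag}(\rho_1I_{p_1},\dots,\rho_NI_{p_N},\bar\rho I_d)$ and $H^0$ does not depend on $c$. The map $\Psi$ is locally Lipschitz, and $H=0$ is equivalent to $\Psi=c$.

\begin{lemma}\label{lem:generic}
With probability one, the following hold:
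\begin{enumerate}[1)]
\item the families $\mathcal{H}_i$ are pairwise disjoint;
\item $M_i$ is invertible on every cell of every standard player;
\item no zero of $H$ lies on two distinct members of $\bigcup_i\mathcal{H}_i$.
\end{enumerate}
\end{lemma}

\begin{proof}
Each claim excludes countably many events, so it suffices to treat one at a time.

1) A member of $\mathcal{H}_i$ has an equation $\nu^\top\col(z_i-o_i,s-s_i)=a$ with non-random $\nu\ne0$ and $a$. Its offset has a density and is independent of the offsets of the other players. So it almost surely differs from a given member of another family.

2) On the half-space, $M_i=\tau_iI_{p_i}$. On a simplex of the $k$th slab, each column of $M_i$ is a difference quotient along an edge in the lower or the upper face. Hence $M_i=M_i^0+\tau_i\Delta$, where $M_i^0$ does not depend on $\tau_i$ and $\Delta$ is diagonal with entries in $\{h_k,h_{k+1}\}$. Thus $\det M_i$ is a nonzero polynomial in $\tau_i$.

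3) Fix all parameters except $c$. The intersection of two distinct hyperplanes is a null subset of the first, which is a copy of $\R^{p+d}$. By Lemma \ref{lem:area}, its image under $\Psi$ is null, so it almost surely misses $c$.
\end{proof}

\begin{lemma}\label{lem:path}
With probability one, every step is well defined, exactly one player changes its cell at each step, and the flooded matrix has rank at most one. The points $(z^j,s^j)$ are distinct zeros of $H$ with $s^j\ge0$, and $s^j\to\infty$.
\end{lemma}

\begin{proof}
Assume the conclusions of Lemma \ref{lem:generic}. Call an intersection of one cell from each player a {\em piece}. Let $\mathcal{P}_j$ be the piece formed by the current cells after $j$ steps, and let $Y_j$ be the Jacobian matrix of $H$ on it. The updates preserve the identities $S=\frac1N\sum_iS_i$ and $\omega=\prod_i\omega_i$. The matrix $S$ is the Schur complement of $\mathrm{diag}(M_1,\dots,M_N)$ in $Y_j$. Schur's determinant formula therefore gives
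\begin{equation*}
\cof Y_j=\Big(\prod_i|\det M_i|\Big)\col(v_1,\dots,v_N,v),
\end{equation*}
where an empty determinant equals $1$. So the algorithm moves along $\cof Y_j$.

We show by induction that $H(z^j,s^j)=0$, that $\cof Y_j\ne0$, and that a short move from $(z^j,s^j)$ along $\cof Y_j$ ends in the interior of $\mathcal{P}_j$. For $j=0$, the initial point is a zero in the interior of $\mathcal{P}_0=\{s\le\min_is_i\}$, and $\cof Y_0$ points along the positive $s$-axis.

Suppose the claim holds for $j$. The ray along $\cof Y_j$ consists of zeros of $H$ as long as it stays in $\mathcal{P}_j$. It must leave $\mathcal{P}_j$. This is clear for $\mathcal{P}_0$. On any other piece, $s$ is positive and bounded, so the zeros are bounded by Lemma \ref{lem:bound}.

By Lemma \ref{lem:generic}, the exit point lies on exactly one hyperplane, which belongs to exactly one player $i$. Thus the minimizer in the algorithm is unique. Near the exit point there are just two pieces, $\mathcal{P}_j$ and $\mathcal{P}_{j+1}$, one on each side of the hyperplane. Let $\nu$ be its normal pointing into $\mathcal{P}_{j+1}$. The ray arrives from the interior of $\mathcal{P}_j$, so $\nu^\top\cof Y_j>0$. Continuity of $H$ gives $Y_{j+1}=Y_j+a\nu^\top$ for some $a$. By \eqref{eq:cof}, $\nu^\top\cof Y_{j+1}>0$, which completes the induction.

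To bound the rank, take $\xi\in\R^{d+1}$. The old Jacobian matrix of $H_i$ maps $(-M_i^{-1}B_i\xi,\xi)$, formed with the old matrices, to $(0,S_i^{\rm old}\xi)$. If this vector is parallel to the hyperplane, the new Jacobian matrix has the same value on it, and then $S_i^{\rm new}\xi=S_i^{\rm old}\xi$. This holds on a subspace of codimension at most one.

Next, no piece is used twice. In a visited piece $Y_j$ has full row rank, so the zeros form a single segment, or a half-line in the case of $\mathcal{P}_0$. It is oriented by $\cof Y_j$. The half-line points outward at its only endpoint, so $\mathcal{P}_0$ cannot be entered. Any other visited piece can be entered only at the first endpoint of its segment, and this point determines the preceding piece. Hence $\mathcal{P}_j=\mathcal{P}_{j'}$ with $0<j<j'$ implies $\mathcal{P}_{j-1}=\mathcal{P}_{j'-1}$. Repeating this gives a return to $\mathcal{P}_0$, a contradiction.

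For $j\ge1$, the point $(z^j,s^j)$ belongs only to $\mathcal{P}_{j-1}$ and $\mathcal{P}_j$, so the points are distinct. Finally, for each $k$ the points with $s^j\le k$ lie in a bounded set by Lemma \ref{lem:bound}. A bounded set meets finitely many pieces, so $s^j\to\infty$.
\end{proof}

The following lemma shows that zeros with large $s$ are approximate equilibria. Under (L), we measure accuracy by
\begin{multline*}
\res(x,\lambda)=\tfrac1N\|Ax-b\|\\
+\max_i\dist\big(-F_i(x)-A_i^\top\lambda,\ \mathcal{N}_{\Omega_i}(x_i)\big).
\end{multline*}
Let $\varpi$ be a common modulus of continuity of the $\varphi_i$.

\begin{lemma}\label{lem:acc}
Let $H(z,s)=0$ with $s\ge2$, and let $\hat x_i=\pi_i(z_i)$. There exist $\mu_i\in\mathcal{N}_{\Omega_i}(\hat x_i)$ and convex combinations $\hat g_i$ of values of $G_i$ at points within $C\eps$ of $(\hat x_i,\eta)$ such that
\begin{subequations}
\begin{align}
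\|\hat g_i+A_i^\top\lambda+\mu_i\|&\le C\eps(1+\|\lambda\|),\label{eq:a}\\
\|\tfrac1N(A\hat x-b)-\bar\rho\lambda\|&\le C\eps,\label{eq:b}\\
\|\eta-\sigma(\hat x)\|&\le C\eps+\varpi(C\eps).\label{eq:c}
\end{align}
\end{subequations}
For every $x'\in\Omega$,
\begin{multline}\label{eq:key}
\tfrac1N\big[\hat g^\top(x'-\hat x)+\lambda^\top(Ax'-b)\big]\\
\ge\tfrac\eps2\|\lambda\|^2-C\eps.
\end{multline}
Moreover, $\eps\|\lambda\|^2\le C$. Under (Q), $\|\lambda\|\le C$. Under (Q) and (L), $\res(\hat x,\lambda)\le C\eps$, and there is a constant $C_0$ of the same kind as $C$ such that every zero of $H$ with $s\ge0$ satisfies
\begin{equation}\label{eq:E}
\|z\|\le C_0,\qquad\|E(z)\|\le C_0\eps.
\end{equation}
\end{lemma}

\begin{proof}
For a reduced player, \eqref{eq:response} gives \eqref{eq:a} with left-hand side zero. For a standard player, let $\mu_i=u_i-\hat x_i$, and let $\hat g_i$ be the combination of the values of $g_i$ in \eqref{eq:rep}. The remaining terms in the first block of $E_i$ are globally Lipschitz, so
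\begin{equation*}
\mu_i+\hat g_i+A_i^\top\lambda+\rho_i(\tau_iu_i-c_i)=O(\eps).
\end{equation*}
Lemma \ref{lem:bound} now gives \eqref{eq:a}. The $\lambda$-rows and $\eta$-rows of $H=0$ give \eqref{eq:b} and \eqref{eq:c} in the same way, since $\pi_i$ is Lipschitz and $\eta$ is bounded.

Since $\mu_i^\top(x_i'-\hat x_i)\le0$ and $\bar\rho\ge\eps$, \eqref{eq:a} and \eqref{eq:b} imply
\begin{align*}
\tfrac1N(\hat g+A^\top\lambda)^\top(x'-\hat x)&\ge-C\eps(1+\|\lambda\|),\\
\tfrac1N\lambda^\top(A\hat x-b)&\ge\eps\|\lambda\|^2-C\eps\|\lambda\|.
\end{align*}
Adding them and using Young's inequality gives \eqref{eq:key}. The term $\frac1N\hat g^\top(x'-\hat x)$ is bounded by $C$, so any $x'\in\mathcal{K}$ yields $\eps\|\lambda\|^2\le C$.

Assume (Q). Write $\lambda=\lambda'+\lambda''$, with $\lambda'$ in the span of $A\Omega-b$ and $\lambda''$ orthogonal to it. Projecting \eqref{eq:b} gives $\bar\rho\|\lambda''\|\le C\eps$, so $\|\lambda''\|\le C$. If $\lambda'\ne0$, choose $x'\in\Omega$ with $\frac1N(Ax'-b)=-r\lambda'/\|\lambda'\|$. Then \eqref{eq:key} gives $r\|\lambda'\|\le C$. Together with Lemma \ref{lem:bound}, this bounds $z$ for all zeros with $s\ge0$.

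Assume (L) as well. Then \eqref{eq:c} gives $\hat g_i=F_i(\hat x)+O(\eps)$, and the bound on $\res$ follows from \eqref{eq:a} and \eqref{eq:b}. Each $E_i$ is Lipschitz on bounded sets, so \eqref{eq:rep} gives $0=H(z,s)=E(z)+O(\eps)$ for $s\ge2$. For $0\le s<2$, the second bound in \eqref{eq:E} follows from the first after enlarging $C_0$.
\end{proof}

We can now state the main result.

\begin{theorem}\label{thm:main}
Under Assumptions \ref{as:game} and \ref{as:graph}, the following hold with probability one, for every $x(0)\in\Omega$.
\begin{enumerate}[1)]
\item $x(t)\in\Omega$ for all $t\ge0$, and $\dist(x(t),X^*)\to0$.
\item If $X^*$ is totally disconnected (for example, finite), then $x(t)$ converges to a single variational GNE.
\item Under (Q), the multiplier $\lambda(t)$ is bounded, and $\dist((x(t),\lambda(t)),Z^*)\to0$.
\end{enumerate}
\end{theorem}

\begin{proof}
By Lemma \ref{lem:path}, $\eps_j=2^{-s^j}\to0$, so Lemma \ref{lem:acc} applies for all large $j$. Let $\hat x^j\to x^*$ along a subsequence. From \eqref{eq:b} and $\eps_j\|\lambda^j\|^2\le C$ we get $\frac1N\|A\hat x^j-b\|\le C\sqrt{\eps_j}$. Hence $x^*\in\mathcal{K}$.

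By \eqref{eq:c}, $\eta^j\to\sigma(x^*)$ along the subsequence. By (U), we may also assume that $\hat g^j\to g\in F(x^*)$. For $x'\in\mathcal{K}$, inequality \eqref{eq:key} gives $(\hat g^j)^\top(x'-\hat x^j)\ge-CN\eps_j$. In the limit, $g^\top(x'-x^*)\ge0$, so $x^*\in X^*$. Since $\Omega$ is compact, $X^*$ is nonempty and $\dist(\hat x^j,X^*)\to0$.

Under (Q), the sequence $\lambda^j$ is bounded. Passing to the limit in \eqref{eq:a} and using the closed graph of $\mathcal{N}_\Omega$, we see that every limit point of $(\hat x^j,\lambda^j)$ lies in $Z^*$.

It remains to pass from $\hat x^j$ to $x(t)$. For large $j$, the points $(z_i^j,s^j)$ and $(z_i^{j+1},s^{j+1})$ lie in one simplex, so
\begin{equation}\label{eq:incr}
\|z^{j+1}-z^j\|_\infty\le2\eps_j\to0.
\end{equation}
By \eqref{eq:alg}, $x(t)$ is a convex combination of $x(2Tj)$ and $\hat x^j$ during the $j$th interval. Thus $x(t)\in\Omega$, and $\|x(t)-\hat x^j\|\le e_j\triangleq\|x(2Tj)-\hat x^j\|$. Furthermore,
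\begin{equation}\label{eq:filter}
e_{j+1}\le\exp(-2T)\,e_j+\|\hat x^{j+1}-\hat x^j\|.
\end{equation}
The maps $\pi_i$ are Lipschitz, so \eqref{eq:incr} gives $e_j\to0$. This proves 1) and 3). The limit set of the bounded continuous curve $x(t)$ is connected, which proves 2).
\end{proof}

\begin{rem}
Under the hypotheses of \cite{LYH}, $X^*$ is a single point and (Q) holds. Theorem \ref{thm:main} then gives, almost surely, the limits asserted in the main theorem of that paper, up to the scaling of the multiplier. Section \ref{sec:ex1} shows that the dynamics of \cite{LYH} can be unstable once monotonicity is dropped.
\end{rem}

\subsection{Convergence Rates}
Call a zero $z^*$ of $E$ {\em regular} if each $E_i$ is differentiable at $z_i^*$ and $\mathcal{J}E(z^*)$ is nonsingular. Nothing is assumed about the signs of its eigenvalues.

Replacing $E$ by $E-a$, with $a\in\R^{p+d}$, gives another game of the same class. It adds linear terms to the costs of the standard players and shifts $\varphi_i$ and $b_i$ by constants.

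\begin{theorem}\label{thm:exp}
Let Assumptions \ref{as:game} and \ref{as:graph} and (L) hold.
\begin{enumerate}[1)]
\item For almost every $a\in\R^{p+d}$, all zeros of $E-a$ are regular.
\item If (Q) holds and all zeros of $E$ are regular, then with probability one $(x(t),\lambda(t))$ converges exponentially to a point of $Z^*$.
\end{enumerate}
\end{theorem}

\begin{proof}
1) The maps $E_i$ are locally Lipschitz, so the points at which one of them is not differentiable form a null set. Add to it the points at which $\det\mathcal{J}E=0$. By Lemma \ref{lem:area}, the image of the resulting set under $E$ is null. Every $a$ outside this image has the stated property.

2) In this part, constants may depend on the game and on the random parameters. By \eqref{eq:E} and \eqref{eq:incr}, the sequence $z^j$ is bounded, its increments vanish, and its limit points are zeros of $E$. Its limit set is therefore connected. Regular zeros are isolated, so $z^j$ converges to one zero $z^*$. Since $\mathcal{J}E(z^*)$ is nonsingular, \eqref{eq:E} gives
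\begin{equation}\label{eq:close}
\|z^j-z^*\|\le C_1\eps_j
\end{equation}
for some $C_1$ and all large $j$.

We claim that $s^j$ is eventually increasing. On $\mathcal{P}_j$, a partial derivative of $H_i$ in a coordinate of $z_i$ is a difference quotient of $\tilde L_i^k$ or $L_i^{k+1}$ over an edge of length $h_{k+1}\ge\eps_j/2$. By \eqref{eq:close}, every grid point $\zeta$ involved is within $O(\eps_j)$ of $z_i^*$, so
\begin{equation*}
E_i(\zeta)=E_i(z_i^*)+\mathcal{J}E_i(z_i^*)(\zeta-z_i^*)+o(\eps_j).
\end{equation*}
Interpolation reproduces affine maps, and the terms with $\Gamma_i$ contribute $O(\eps_j)$ to the quotient. Hence the Jacobian matrix of $H$ with respect to $z$ on $\mathcal{P}_j$ tends to $\mathcal{J}E(z^*)$. Its determinant is the last coordinate of $\cof Y_j$. So $s^{j+1}-s^j$ eventually has a fixed sign, which is positive because $s^j\to\infty$.

The set $\{\|z-z^*\|\le C_1h_k,\ k\le s\le k+1\}$ meets a number of cells of each player that is bounded independently of $k$. It thus meets at most $C_2$ pieces. No piece is repeated, so for large $k$ at most $C_2$ iterates have $s^j\in[k,k+1]$. By the claim, $s^j\ge j/C_2-C_3$ for some $C_3$. The result now follows from \eqref{eq:close} and \eqref{eq:filter}.
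\end{proof}

The last result needs no regularity and shows the dependence on $N$. Recall that $p=0$ when all players are reduced.

\begin{theorem}\label{thm:steps}
Let Assumptions \ref{as:game} and \ref{as:graph}, (Q) and (L) hold. For $\delta\in(0,\frac12)$, let $j_\delta$ be the total number of indices $j$ with $\res(\hat x^j,\lambda^j)>\delta$. Then
\begin{equation*}
\mathbb{E}\,j_\delta\le CN\delta^{-(p+d)}.
\end{equation*}
If, in addition, $E$ has at most $q$ zeros and $\dist(z,E^{-1}(0))\le\gamma\|E(z)\|$ whenever $\|z\|\le C_0$, then
\begin{equation*}
\mathbb{E}\,j_\delta\le Cq(1+\gamma)^{p+d}N\log(1/\delta).
\end{equation*}
\end{theorem}

\begin{proof}
Let $\kappa_k$ be the number of closed cubes of the grid $h_k\mathbb{Z}^{p+d}$ that meet the non-random set
\begin{equation*}
\{z\,|\,\|z\|\le C_0,\ \|E(z)\|\le C_0h_k\}.
\end{equation*}
We prove that, for every $k\ge0$,
\begin{equation}\label{eq:level}
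\mathbb{E}\,\#\{j\ge1\,|\,k\le s^j<k+1\}\le CN\kappa_k.
\end{equation}
Fix all parameters except $c$. By Lemma \ref{lem:path} and \eqref{eq:E}, the iterates counted in \eqref{eq:level} are distinct solutions of $\Psi=c$. Each lies on a facet and in a box $U$, the product of one of the $\kappa_k$ cubes with $[k,k+1]$.

In the coordinates $\xi=(z/h_k,s)$, the box $U$ is a unit cube. It meets at most $C$ cells of each player. So the facets meeting $U$ lie in at most $CN$ hyperplanes, and each hyperplane cuts $U$ in a set of $(p+d)$-dimensional volume at most $C$.

In these coordinates, $H^0$ is $Ch_k$-Lipschitz on $U$. To see this, note that $U$ meets only the slabs with index $k'\in\{k-1,k\}$, and the half-spaces when $k=0$. Along an edge in a $z_i$-direction, the vertex values differ by $O(h_k)$, because $E_i$ is Lipschitz. Along an edge in the $s$-direction, they differ by $L_i^{k'+1}-\tilde L_i^{k'}$. For $k'\ge1$, this is the interpolation error of $E_i$ minus $h_{k'+1}\Gamma_i$, which is $O(h_k)$. The remaining cases have $k\le1$, where a bound $O(1)$ suffices.

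On $U$, the diagonal entries of $\mathcal{R}(s)$ are at least $h_k/2$ and are $h_k$-Lipschitz in $s$. For $\xi,\xi'\in U$, \eqref{eq:Psi} gives
\begin{multline*}
\mathcal{R}(s')\big(\Psi(\xi')-\Psi(\xi)\big)=H^0(\xi')-H^0(\xi)\\
-\big(\mathcal{R}(s')-\mathcal{R}(s)\big)\Psi(\xi).
\end{multline*}
Hence $\|\Psi(\xi')-\Psi(\xi)\|\le C\|\xi'-\xi\|$ whenever $\|\Psi(\xi)\|_\infty\le1$.

Now restrict $\Psi$ to one of the hyperplanes, and apply Lemma \ref{lem:area} to the part of $U$ in it where $\|\Psi\|_\infty\le1$. Both the volume and the Jacobian determinant are at most $C$. Since $c$ is uniform on $(-1,1)^{p+d}$, the expected number of solutions of $\Psi=c$ there is at most $C$. Summing over hyperplanes and boxes proves \eqref{eq:level}.

By Lemma \ref{lem:acc}, $\res(\hat x^j,\lambda^j)>\delta$ implies $s^j<\bar k$, where $\bar k=\lceil\log_2(C/\delta)\rceil\ge2$. Thus
\begin{equation*}
\mathbb{E}\,j_\delta\le1+CN\sum_{k<\bar k}\kappa_k.
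\end{equation*}
In general, $\kappa_k\le C2^{k(p+d)}$. Under the additional hypothesis, the set defining $\kappa_k$ is covered by $q$ balls of radius $\gamma C_0h_k$, so $\kappa_k\le Cq(1+\gamma)^{p+d}$. Both bounds follow.
\end{proof}

\section{Examples}
We discuss two examples analytically. In both, $\varphi_i(x_i)=x_i$, and $\sigma_{-i}=(N\sigma-x_i)/(N-1)$ is the mean decision of the other players.

\subsection{A Game with an Unstable Equilibrium}\label{sec:ex1}
Let $N$ be even, let each $\Omega_i$ be the unit disc in $\R^2$, and impose $\sum_i(-1)^ix_i=0$. Take the strongly convex costs
\begin{equation*}
J_i=\tfrac12\|x_i\|^2+x_i^\top W\sigma_{-i},\qquad W=\begin{bmatrix}-2&-1\\1&-2\end{bmatrix}.
\end{equation*}
Then $G_i(x_i,\eta)=x_i+W(N\eta-x_i)/(N-1)$ is strongly monotone in $x_i$, so all players can be reduced. Conditions (L) and (Q) hold, with $r=1$.

At a zero of $E$, players of equal parity have equal responses. The constraint then forces all decisions to equal one point $\xi=\eta$. Averaging \eqref{eq:response} over the two parities gives $-(I_2+W)\xi\in\mathcal{N}_{\Omega_1}(\xi)$, so $(I_2+W)\xi$ is a real multiple of $\xi$. The eigenvalues of $I_2+W$ are $-1\pm\sqrt{-1}$, so $\xi=0$, and then $\lambda=0$. Near this unique zero $E$ is linear, so the zero is regular. By Theorem \ref{thm:exp}, $x(t)\to0$ exponentially with probability one.

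The game is not monotone even on $\mathcal{K}$, since $F(0)=0$ and $x^\top F(x)=-N\|\xi\|^2$ at $x=\col(\xi,\dots,\xi)$. Consider the algorithm of \cite{LYH} near the equilibrium, once its estimates agree. The projections are inactive and $\sum_iA_i=0$, so averaging its strategy dynamics gives $\dot\sigma=-(I_2+W)\sigma$. Any nonzero aggregate therefore grows like $e^t$ until the state leaves that neighborhood.

\subsection{A Fixed-Point Game}
Let $f:\R^m\to[0,1]^m$ be $\ell$-Lipschitz with $\ell\ge1$, and let $N\ge2\ell+1$. Take $\Omega_i=[0,1]^m$, no coupled constraint, and $J_i=\frac12\|x_i-f(\sigma_{-i})\|^2$. The map
\begin{equation*}
G_i(x_i,\eta)=x_i-f\Big(\frac{N\eta-x_i}{N-1}\Big)
\end{equation*}
is $\frac12$-strongly monotone in $x_i$, so all players can be reduced. Theorem \ref{thm:steps} gives accuracy $\delta$ in $O(N\delta^{-m})$ expected steps.

All $\hat x_i^j$ equal one point $\xi$, and a residual of at most $\delta$ implies $\|\xi-f(\xi)\|\le\delta$. So games with reduced players already contain the general Lipschitz fixed-point problem. For fixed $m\ge2$ and large enough $\ell$, the deterministic query complexity of that problem is of order $\delta^{-(m-1)}$ \cite{CD}; see also \cite{HPV}. This explains the growth of our exponent with $m$, although we do not claim that the exponent is optimal.

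\section{Conclusions}
A distributed path-following algorithm was given for aggregative games with coupled constraints over time-varying digraphs. It converges almost surely to the set of variational GNEs without monotonicity or smoothness. For Lipschitz games with a constraint qualification, exponential convergence was proved in the regular case, together with a bound on the expected number of steps that is linear in $N$ for reduced players. Convergence to a single point when the equilibria form a continuum, and robustness to inexact messages, were not established.

\end{document}
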